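# Linear inverse medians do not force ellipticity in the plane

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H05, 62E10, 62G35, 44A12

**Keywords:** Central space; Conditional median; Ellipticity; Linearity condition; Sliced inverse regression

## Abstract

For elliptically contoured predictors, the conditional median of the predictor vector given any linear index is linear in that index. We show that the converse fails for two predictors. Consider even densities that are positive and continuous away from the origin. When all these medians are linear, the median lines define an involution on the set of directions. The distribution is elliptical exactly when this involution is induced by a linear map. We prove that every smooth involution without fixed directions occurs. The densities constructed are smooth away from the origin, but they are unbounded there and have no finite moment of positive order. Non-elliptical examples approximate every planar elliptical density in total variation. In contrast, no example is close, in the supremum norm with weight $(1+\|\mathbf z\|)^{5/2}$, to the standard normal density or to a standard $t_\nu$ density with $\nu\ge1/2$.

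## 1. Introduction

Sufficient dimension reduction [5] looks for a few linear combinations of a predictor $\mathbf X\in\mathbb R^p$ that carry all its information about a response $Y$. In the simplest case one index suffices:

$$Y\perp\!\!\!\perp\mathbf X\mid\mathbf b^{\mathrm T}\mathbf X.\tag{1}$$

Sliced inverse regression [11] recovers $\mathbf b$ from $E(\mathbf X|Y)$, provided that $E(\mathbf X|\mathbf b^{\mathrm T}\mathbf X)$ is linear in $\mathbf b^{\mathrm T}\mathbf X$. For heavy-tailed predictors the inverse mean may not exist. Dong, Yu and Zhu [7] therefore replaced it with a multivariate median, and proved unbiasedness for elliptically contoured $\mathbf X$. Other multivariate medians were studied by Christou [4].

Suppose $Y$ is a one-to-one function of the index and the slices shrink to points. Inverse median regression then becomes the curve $\operatorname{med}(\mathbf X|\mathbf b^{\mathrm T}\mathbf X)$. For a centered elliptical predictor, with or without moments, this curve is straight:

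$$\operatorname{med}(\mathbf X\mid\mathbf b^{\mathrm T}\mathbf X)=\mathbf v(\mathbf b)\,\mathbf b^{\mathrm T}\mathbf X\quad\text{almost surely, for every }\mathbf b\neq\mathbf 0.\tag{2}$$

Here $\mathbf v(\mathbf b)$ is a nonrandom vector. We say that $\mathbf X$ has *linear inverse medians* if (2) holds. Does this property force ellipticity? If not, which maps $\mathbf b\mapsto\mathbf v(\mathbf b)$ can occur?

For means the answer is classical. With finite variances, linearity in all directions forces ellipticity [8,9]. Without them, symmetric stable laws of index greater than one are counterexamples [10], as their characteristic functions show.

For medians, the results we know of are all rigidity theorems. If $\mathbf X$ is uniform on a planar convex body, (2) says that the midpoints of parallel chords are collinear, and the Bertrand–Brunn theorem makes the body an ellipse [12]. Barnes, Dytso, Liu and Poor [2] proved that a signal observed in Gaussian noise has a linear posterior median only if it is Gaussian. We have found no earlier non-elliptical distribution with a density that satisfies (2).

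In this paper we study $p=2$. The conditional distribution in (2) then lives on a line, so its median is the ordinary univariate one. We show (i) that the median lines obey a symmetry condition, (ii) that every smooth system of lines with this symmetry is realized by a distribution, and (iii) that near the normal and Cauchy distributions, non-elliptical examples exist or not according to how heavy a perturbation of the tails is allowed.

Throughout, $\mathcal D$ is the class of even probability densities on $\mathbb R^2$ that are positive and continuous away from the origin. For such densities the conditional medians are almost surely unique. Write $[\mathbf y,\mathbf z]=y_1z_2-y_2z_1$ and $\mathbf e(\theta)=(\cos\theta,\sin\theta)^{\mathrm T}$. All proofs are in the Appendix.

## 2. Conjugate directions

Every index is a multiple of some $U_\theta=[\mathbf e(\theta),\mathbf X]$, whose level lines have direction $\theta$. Thus (2) holds if and only if, for each $\theta$, there is $\sigma(\theta)\in(\theta,\theta+\pi)$ such that

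$$E\{\operatorname{sgn}(U_{\sigma(\theta)})\mid U_\theta\}=0.\tag{3}$$

In words, the line through the origin with direction $\sigma(\theta)$ bisects the conditional mass on the lines with direction $\theta$.

Call an increasing homeomorphism $\sigma$ of $\mathbb R$ a *conjugacy* if $\sigma(\sigma(\theta))=\theta+\pi$. A conjugacy is an involution without fixed points on the set of directions $\mathbb R/\pi\mathbb Z$. Call it *linear* if a linear map of the plane induces it.

**Theorem 1.** *Suppose $\mathbf X$ has a density in $\mathcal D$ and linear inverse medians. Then the function $\sigma$ in (3) is unique and is a conjugacy. Moreover, $\mathbf X$ is elliptically contoured if and only if $\sigma$ is linear.*

Linear conjugacies pair the conjugate diameters of an ellipse. Nonlinear ones are familiar in convex geometry as the orthogonality relations of Radon curves [13].

The conjugacy plays the role of the scatter matrix. It can be read from the distribution of $\mathbf X$, because the lines with directions $\theta$ and $\sigma(\theta)$ cut the plane into four sectors of equal probability. Perpendicular pairs of such lines underlie the quarter median [1].

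If $Y\perp\!\!\!\perp\mathbf X\mid U_\theta$, then (3) gives $E\{\operatorname{sgn}(U_{\sigma(\theta)})|Y\}=0$. Hence the line with direction $\sigma(\theta)$ halves every slice, whatever the link. If $Y$ is a one-to-one function of $U_\theta$, this line contains the inverse median curve. Applying $\sigma$ to its direction returns $\theta$ modulo $\pi$, and so identifies the central space.

## 3. Non-elliptical predictors with linear inverse medians

Our main result says that, among smooth maps, Theorem 1 gives the only restriction on $\sigma$.

**Theorem 2.** *For every $C^\infty$ conjugacy $\sigma$ there is a density $f\in\mathcal D$ for which (3) holds for all $\theta$. It is $C^\infty$ away from the origin, and for some $C>1$,*

$$C^{-1}\le\|\mathbf z\|^2\,(1+\log^2\|\mathbf z\|)\,f(\mathbf z)\le C\qquad(\mathbf z\ne\mathbf 0).$$

*If $\sigma$ is not linear, then $f$ has linear inverse medians and is not elliptically contoured.*

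Elliptical distributions give a two-parameter family of conjugacies, while Theorem 2 gives an infinite-dimensional one. For an explicit example, take $0<\eta<1/6$ and set

$$\sigma_\eta(\theta)=\psi_\eta^{-1}\{\psi_\eta(\theta)+\pi/2\},\qquad\psi_\eta(\theta)=\theta+\eta\sin6\theta.\tag{4}$$

This conjugacy commutes with rotation by $\pi/3$. The only linear conjugacy that does so is $\theta\mapsto\theta+\pi/2$, which differs from $\sigma_\eta$. Hence $\sigma_\eta$ is not linear.

We now describe the construction. Define

$$\omega(\theta)=\frac{\sigma'(\theta)^{1/2}}{\sin\{\sigma(\theta)-\theta\}},\qquad c=\frac1{2\pi}\int_0^\pi\omega,\qquad x(\theta)=\frac1c\int_0^\theta\omega.$$

Since $\omega(\sigma(\theta))\sigma'(\theta)=\omega(\theta)$, the map $\sigma$ becomes $x\mapsto x+\pi$ in the coordinate $x$. Let $\boldsymbol\gamma(x)=\omega(\theta)^{1/2}\mathbf e(\theta)$ at $\theta=\theta(x)$. Direct calculation gives

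$$\boldsymbol\gamma(x+2\pi)=-\boldsymbol\gamma(x),\qquad[\boldsymbol\gamma(x),\boldsymbol\gamma'(x)]=c,\qquad[\boldsymbol\gamma(x),\boldsymbol\gamma(x+\pi)]=1.\tag{5}$$

Curves normalized in this way are studied in centroaffine geometry [3]. Put $D(x,y)=|[\boldsymbol\gamma(x),\boldsymbol\gamma(y)]|$. For $2\pi$-periodic $F$ and $\operatorname{Re}s>-1$, let

$$A_sF(x)=\int_{-\pi}^{\pi}\operatorname{sgn}(u)\,D(x,x+u)^s\,F(x+u)\,du.\tag{6}$$

After a Fourier transform in the logarithm of the radius, (3) becomes $A_{i\tau}F_\tau=0$ for all real $\tau$. The kernel in (6) is antisymmetric. We show that this forces a nonzero solution $F_\tau$ for small $\tau$, much as an antisymmetric matrix of odd order must be singular. Given a probability density $h$ whose characteristic function $\hat h$ is supported near zero, we then set

$$q(\rho,x)=\frac1{2\pi}\int e^{-i\tau\rho}\,\hat h(\tau)F_\tau(x)\,d\tau,\qquad f\{e^\rho\boldsymbol\gamma(x)\}=\frac{q(\rho,x)}{4\pi c\,e^{2\rho}}.\tag{7}$$

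The difficulty is to make $q$ positive. This requires $F_0>0$ and smooth dependence of $F_\tau$ on $\tau$, although $A_0$ has an infinite-dimensional null space.

## 4. Predictors close to an elliptical distribution

Apart from an event of arbitrarily small probability, a non-elliptical example can coincide with a normal or a Cauchy vector.

**Theorem 3.** *Every centered elliptically contoured density on $\mathbb R^2$ is a limit in total variation of non-elliptical densities in $\mathcal D$ with linear inverse medians.*

The next result shows that this is impossible when the perturbation is required to decay at a modest polynomial rate.

**Theorem 4.** *Let $f_0$ be the standard bivariate normal density, or the standard bivariate $t_\nu$ density with $\nu\ge1/2$. There is $\eta>0$ with the following property. If $f\in\mathcal D$ has linear inverse medians and*

$$|f(\mathbf z)-f_0(\mathbf z)|\le\eta(1+\|\mathbf z\|)^{-5/2}\quad\text{for all }\mathbf z\neq\mathbf 0,$$

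*then $f$ is elliptically contoured.*

The perturbations allowed here may have heavier tails than the Cauchy density, whose decay exponent is $3$. No smoothness of $\sigma$ is assumed.

## 5. Discussion

Medians are used in inverse regression in order to dispense with moments. For two predictors and without moments, straight inverse median curves require only that the median lines be mutually conjugate, at least when those lines vary smoothly.

Three limitations should be stated. First, we do not treat $p\ge3$. Second, for slices of positive width we prove that the median line halves the slice, but not that it contains the spatial median of the slice. Third, Theorem 4 is local. We do not know whether any non-elliptical example in $\mathcal D$ has a bounded density or a finite moment of positive order.

## Appendix

Write $\mathbf X=R\,\mathbf e(\phi)$. For an even density $f$, let $G_s(\phi)=\int_0^\infty r^{s+1}f\{r\mathbf e(\phi)\}\,dr$, which is $\pi$-periodic. Define

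$$B_sG(\theta)=\int_{-\pi/2}^{\pi/2}\operatorname{sgn}(v)|\sin v|^sG(\theta+v)\,dv,\qquad\lambda_k(s)=\int_0^{\pi/2}\sin^sv\,\sin(2kv)\,dv.$$

Then $B_s$ multiplies $e^{2ik\theta}$ by $2i\lambda_k(s)$. Expanding line integrals in circular harmonics is a device that goes back to Cormack [6].

**Lemma 1.** *For an even density, (3) holds at $\theta$ if and only if $E\{\operatorname{sgn}(U_\theta U_{\sigma(\theta)})|U_\theta|^{i\tau}\}=0$ for all real $\tau$. In that case, with $\delta(\theta)=\sigma(\theta)-\theta-\pi/2$,*

$$B_sG_s(\theta)+2\int_0^{\delta(\theta)}\cos^sv\;G_s(\theta+\pi/2+v)\,dv=0\tag{8}$$

*whenever $E|U_\theta|^{\operatorname{Re}s}<\infty$.*

**Proof.** By evenness, the conditional mean in (3) is an odd function of $U_\theta$. It therefore vanishes if and only if $E\{\operatorname{sgn}(U_\theta U_{\sigma(\theta)})\mid|U_\theta|\}=0$. Uniqueness of Fourier transforms, applied to $\log|U_\theta|$, gives the first claim.

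The sign of $U_\theta U_{\sigma(\theta)}$ is negative exactly when $\phi\in(\theta,\sigma(\theta))$ modulo $\pi$. In polar coordinates, the left side of (8) is thus $-\frac12E\{\operatorname{sgn}(U_\theta U_{\sigma(\theta)})|U_\theta|^s\}$. □

**Lemma 2.** *Let $k\ge1$.*

*(a) $\lambda_k$ extends to a rational function with no zero in $\{\operatorname{Re}s\le0,\ s\ne0\}$.*

*(b) If $k$ is even, $\lambda_k(0)=0$. If $k\ge3$ is odd, $\lambda_k$ has a zero with $0<\operatorname{Re}s<1/2$.*

**Proof.** Substituting $t=\sin v$ gives $\lambda_k(s)=(-1)^{k+1}\int_0^1t^s\mathsf U_{2k-1}(t)\,dt$, where $\mathsf U_{2k-1}$ is the Chebyshev polynomial of the second kind. Its coefficients of $t,t^3,\dots,t^{2k-1}$ are all nonzero. So $P_k(s)=\lambda_k(s)\prod_{j=1}^k(s+2j)$ is a polynomial that does not vanish at $-2,\dots,-2k$.

(a) Let $\zeta_j=(2j-s)/(2j+s)$, and for $j\geq0$ put

$$u_j=(-1)^{j+1}(2j-s)\lambda_j(s),\qquad y_j=(2j-s)\int_0^\infty\cosh^st\;e^{-2jt}\,dt.$$

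Integrate the derivative of $\sin^{s+1}v\,\sin\{(2j+1)v\}$ over $(0,\pi/2)$, and that of $\cosh^{s+1}t\,e^{-(2j+1)t}$ over $(0,\infty)$. For $-1<\operatorname{Re}s<0$ this gives

$$u_{j+1}=\zeta_{j+1}(2-u_j),\qquad y_{j+1}=\zeta_{j+1}(2-y_j),\qquad u_0=0.\tag{9}$$

Integrating the derivative of $\cosh^st\,e^{-2jt}$ gives

$$y_j-1=-s\int_0^\infty(1-\tanh t)\cosh^st\;e^{-2jt}\,dt.$$

This formula continues $y_j$ analytically to $\operatorname{Re}s<2$, and (9) persists.

Now put $v=\log\cosh t$ and $w_j(v)=(\coth t-1)e^{-2jt}$. The function $w_j$ is strictly decreasing, is $O(v^{-1/2})$ at zero, and decays exponentially. For $\operatorname{Re}s\le0$, integration by parts gives

$$y_j-1=-s\int_0^\infty e^{sv}w_j(v)\,dv=\int_0^\infty(1-e^{sv})\{-w_j'(v)\}\,dv.$$

If also $s\neq0$, then $\operatorname{Re}y_j>1$, that is, $|2-y_j|<|y_j|$. Away from the poles, (9) now yields

$$|y_k|<|\zeta_1\cdots\zeta_k|\,|y_0|=|y_k-u_k|.$$

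Hence $u_k\ne0$.

(b) We have $\lambda_k(0)=\{1-(-1)^k\}/(2k)$, and for odd $k$, $\lambda_k(1)=2k/(4k^2-1)$. For odd $k\ge3$,

$$\frac{P_k(1)}{P_k(0)}=\frac{2k^2}{4k^2-1}\prod_{j=1}^k\frac{2j+1}{2j}>\frac12\cdot\frac32\cdot\frac54\cdot\frac76>1.$$

So some zero $z$ of $P_k$ satisfies $|1-z|>|z|$, that is, $\operatorname{Re}z<1/2$. Since $z\ne0$, part (a) gives $\operatorname{Re}z>0$. □

**Proof of Theorem 1.** By Lemma 1 with $\tau=0$, the interval $(\theta,\sigma(\theta))$ has probability $1/2$ under the law of $\phi$ modulo $\pi$. This law has no atoms and has full support. Hence $\sigma$ is unique and is a conjugacy.

Property (2) is preserved by invertible linear maps, and a spherical distribution has $\sigma(\theta)=\theta+\pi/2$. So ellipticity makes $\sigma$ linear.

Conversely, suppose a matrix $\mathbf L$ induces $\sigma$. Then $\mathbf L^2$ is scalar and $\mathbf L$ has no real eigenvector. Thus $\mathbf L$ is similar to a multiple of the rotation by $\pi/2$, and after a linear change of coordinates $\delta\equiv0$. By (8) and Lemma 2(a), $E(R^{i\tau}e^{2ik\phi})=0$ for all $k\ne0$ and $\tau\ne0$. By continuity this also holds at $\tau=0$. The odd harmonics vanish by evenness. Therefore $\phi$ is uniform and independent of $R$. □

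In the next four lemmas, $\sigma$ is a smooth conjugacy. Let $H^m$ be the Sobolev space of $2\pi$-periodic functions, and write $e_k(x)=e^{ikx}$. Put

$$a(s)=\Gamma(1+s)\cos(\pi s/2),\qquad\ell_k=\log\{(|k|+k_0)/c\},$$

where $k_0$ is a large constant fixed in Lemma 4. Define a Fourier multiplier by $\Lambda_se_0=0$ and

$$\Lambda_se_k=\Lambda_s(k)e_k,\qquad\Lambda_s(k)=a(s)e^{-s\ell_k}-(-1)^k\qquad(k\ne0).$$

**Lemma 3.** *For $|\operatorname{Re}s|<1/4$,*

$$\partial_xA_s=-2(\Lambda_s+sE_s).\tag{10}$$

*For every $m$, $E_s$ is an analytic family of bounded operators from $H^m$ to $H^{m+3/4}$, and its range consists of functions with mean zero.*

**Proof.** Write $A_se_k=t_s(x,k)e_k$, so that

$$t_s(x,k)=\int_0^\pi D(x,x+u)^se^{iku}\,du-\int_0^\pi D(x,x-u)^se^{-iku}\,du.$$

By (5), $[\boldsymbol\gamma,\boldsymbol\gamma'']=0$. Hence $D(x,x\pm u)=cu\exp\{u^2m_\pm(x,u)\}$ with $m_\pm$ smooth on $\mathbb R\times[0,\pi]$.

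Let $Q_\pm=D(x,x\pm u)^s-(cu)^s$. At $u=0$ both $Q_\pm$ and $\partial_uQ_\pm$ vanish, and $\partial_u^2Q_\pm$ is integrable. By (5), $Q_\pm=1-(c\pi)^s$ at $u=\pi$. Two integrations by parts give

$$\int_0^\pi Q_\pm e^{\pm iku}\,du=\pm\frac{(-1)^k\{1-(c\pi)^s\}}{ik}+O(k^{-2}).$$

For $k>0$ we also have

$$\int_0^\pi u^s\sin ku\,du=a(s)k^{-1-s}-\frac{(-1)^k\pi^s}{k}-\frac sk\int_\pi^\infty u^{s-1}\cos ku\,du.$$

For $\operatorname{Re}s<0$ this follows from $\int_0^\infty u^s\sin ku\,du=a(s)k^{-1-s}$, and it extends by analyticity. Its last term is $O(k^{-2})$. Combining these formulas, for $k\neq0$,

$$t_s(x,k)=\frac{2i}k\left\{a(s)(c/|k|)^s-(-1)^k\right\}+O(k^{-2}).\tag{11}$$

The bound on the remainder holds for all its $x$-derivatives, locally uniformly in $s$. The remainder is analytic in $s$ and vanishes at $s=0$, so the bound survives division by $s$. Also $t_0(x,0)=0$.

Replacing $|k|$ by $|k|+k_0$ changes $(c/|k|)^s$ by $O(|s||k|^{-3/4})$. Since $\partial_xA_se_k=(ikt_s+\partial_xt_s)e_k$, we obtain (10) with $E_se_k=d_s(x,k)e_k$. Here $d_s$ is analytic in $s$, and

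$$|\partial_x^jd_s(x,k)|\le C_j(1+|k|)^{-3/4}\quad\text{for all }j,$$

locally uniformly in $s$.

Expand $d_s$ in a Fourier series in $x$. This writes $E_s$ as a rapidly convergent sum of multipliers of order $-3/4$, each followed by multiplication by some $e_j$. The mapping property and analyticity follow. Finally, $\partial_xA_s$ and $\Lambda_s$ have ranges with mean zero, and hence so does $E_s$. □

Let $M_\tau$ be the multiplier with symbol $M_\tau(k)=i\tau/\Lambda_{i\tau}(k)$ for $k\ne0$, and $M_\tau(0)=0$. Put $K_\tau=M_\tau E_{i\tau}$.

**Lemma 4.** *Let $k_0$ be sufficiently large.*

*(a) $K_\tau$ extends to $\tau=0$ and is a $C^\infty$ function of $\tau\in\mathbb R$ with values in the bounded operators from $H^m$ to $H^{m+1/2}$.*

*(b) $M_0(k)=0$ for odd $k$, and $M_0(k)=1/\partial_s\Lambda_s(k)|_{s=0}$ for even $k\neq0$.*

*(c) For $\tau\ne0$ and smooth $F$, the function $(I+K_\tau)F$ is constant if and only if $A_{i\tau}F$ is constant.*

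*(d) If smooth conjugacies converge in $C^\infty$, then for a common $k_0$ the operators $K_\tau$ and their $\tau$-derivatives converge in norm on $H^1$, locally uniformly in $\tau$.*

**Proof.** We first show that, on each bounded interval of $\tau$,

$$|\partial_\tau^jM_\tau(k)|\le C_j\,\ell_k^{\,C_j}\quad\text{for all }j.\tag{12}$$

For complex $|s|\le1/\ell_k$, put $z=s\ell_k$. Then

$$\Lambda_s(k)=e^{-z}-(-1)^k+O(|z|/\ell_k).$$

On the unit disc, $|e^{-z}-1|\ge|z|/4$ and $|e^{-z}+1|\ge1/4$. For large $k_0$ it follows that $|\Lambda_s(k)|\ge|z|/8$. So $s/\Lambda_s(k)$ is analytic and bounded by $8/\ell_k$ on this disc. Cauchy's estimates give (12) for $|\tau|\le1/(2\ell_k)$, and (b) follows as well.

For the remaining $\tau$, use the identity $|\Gamma(1+i\tau)|^2=\pi\tau/\sinh\pi\tau$. It gives

$$|a(i\tau)|^2=(\pi\tau/2)\coth(\pi\tau/2).$$

Hence, on a bounded interval and for $|\tau|\ge1/(2\ell_k)$,

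$$|\Lambda_{i\tau}(k)|\ge|a(i\tau)|-1\ge\tau^2/C\ge1/(4C\ell_k^2).$$

The $j$th derivative of $\Lambda_{i\tau}(k)$ is $O(\ell_k^j)$, so (12) holds here too.

Powers of $\ell_k$ are $O(|k|^{1/4})$, so (12) and Lemma 3 prove (a).

For (c), note that $M_\tau$ is injective on functions with mean zero. By (10),

$$-\frac{1}{2i\tau}M_\tau\,\partial_xA_{i\tau}F=(I+K_\tau)F-\frac1{2\pi}\int_0^{2\pi}F.$$

Since $K_\tau F$ has mean zero, (c) follows.

For (d), the bounds in Lemma 3 and (12) are uniform along the sequence. For each fixed $k$, the symbols converge with all their derivatives. Regard $E_{i\tau}$ as a map $H^1\to H^{3/2}$ and $M_\tau$ as a map $H^{3/2}\to H^1$. The modes $|k|>N$ contribute $O(N^{-1/4})$ to the norms of these maps and of their $\tau$-derivatives. This proves (d). □

By (a), $K_\tau$ is compact on each $H^m$. Also, any $F\in H^1$ with $(I+K_\tau)F$ constant is smooth.

**Lemma 5.** *The operator $I+K_0$ is invertible on $H^1$, and $F_0=(I+K_0)^{-1}1$ is strictly positive.*

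**Proof.** Suppose $(I+K_0)F$ is constant. By Lemma 4(b), $F$ has no odd harmonics, so it is $\pi$-periodic.

Let $\dot A=\partial_sA_s|_{s=0}$. By Lemma 4(b) and (10), the even harmonics of $\partial_x\dot AF$ vanish. Thus the function

$$\dot AF(x)+\dot AF(x+\pi)=\int_x^{x+\pi}W(x,y)F(y)\,dy\tag{13}$$

is constant, where

$$W(x,y)=\log\frac{D(x,y)\,D(x+\pi,y+\pi)}{D(x,y+\pi)\,D(x+\pi,y)}.$$

The kernel is real, so (13) is also constant for the real and imaginary parts of $F$. We show that a smooth real $\pi$-periodic $F$ with this property is either identically zero or nowhere zero.

Use (5) and the identity $[\mathbf a,\mathbf a'][\mathbf y,\mathbf z]=[\mathbf a,\mathbf y][\mathbf a',\mathbf z]-[\mathbf a,\mathbf z][\mathbf a',\mathbf y]$. For $x<y<x+\pi$ they give

$$J(x,y):=-\partial_xW(x,y)=\frac c{D(x,y)D(x,y+\pi)}+\frac c{D(x+\pi,y)D(x+\pi,y+\pi)}.$$

The right side is positive and $\pi$-periodic in each variable. It equals $2/|x-y|+O(1)$, where $|x-y|$ is the distance on $\mathbb R/\pi\mathbb Z$.

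Multiply (13) by $\psi'(x)$, with $\psi$ smooth and $\pi$-periodic, and integrate over a period. For fixed $y$, integrate by parts over $x\in(y-\pi,y)$ with the primitive $\psi(x)-\psi(y)$. The boundary terms vanish because the singularities of $W$ are logarithmic. We obtain

$$0=\iint J(x,y)\{\psi(x)-\psi(y)\}F(y)\,dx\,dy=\iint\psi(x)\Phi(x,y)\,dx\,dy,$$

where

$$\Phi(x,y)=J(x,y)F(y)-J(y,x)F(x).$$

The function $\Phi$ is antisymmetric, bounded, and continuous off the diagonal. Therefore

$$\int\Phi(x,y)\,dy=0\quad\text{for every }x.\tag{14}$$

Let $S=\{F>0\}$. Integrating (14) over $S$ and using antisymmetry gives $\int_S\int_{S^c}\Phi\,dy\,dx=0$. But $\Phi<0$ on $S\times S^c$. So $S$ or $S^c$ is null, and $F$ does not change sign. If $F(x)=0$ at some $x$, then (14) reads $\int J(x,y)F(y)\,dy=0$, which forces $F\equiv0$. This proves the claim.

Every element of the null space of $I+K_0$ has mean zero, so it vanishes. By compactness of $K_0$, the operator $I+K_0$ is invertible. The function $F_0$ has mean one. Its imaginary part must then vanish, and its real part must be strictly positive. □

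**Lemma 6.** *Suppose $I+K_\tau$ is invertible on $H^1$ for $|\tau|\le\tau_0$, and let $F_\tau=(I+K_\tau)^{-1}1$. Let $h$ be a probability density with $\hat h$ supported in $[-\tau_0,\tau_0]$. Then $q$ in (7) is real and smooth. If it is positive and integrable over $\mathbb R\times[0,2\pi]$, then $f$ in (7) belongs to $\mathcal D$ and satisfies (3) for all $\theta$.*

**Proof.** By compactness, $I+K_\tau$ is invertible on every $H^m$ with $m\ge1$. So $F_\tau(x)$ is smooth in $(\tau,x)$, and it has mean one in $x$.

For $\tau\ne0$, Lemma 4(c) shows that $A_{i\tau}F_\tau$ is a constant $\kappa$. The kernel of $A_{i\tau}$ is antisymmetric, so

$$2\pi\kappa=\int_0^{2\pi}F_\tau\cdot A_{i\tau}F_\tau\,dx=0.$$

Hence $A_{i\tau}F_\tau=0$, and by continuity this also holds at $\tau=0$. For $\tau\neq0$ the solution with mean one is unique. So $F_{-\tau}=\overline{F_\tau}$, and $q$ is real.

The coordinates $\mathbf z=e^\rho\boldsymbol\gamma(y)$, $0\le y<4\pi$, have area element $ce^{2\rho}\,d\rho\,dy$. By Fourier inversion, $\int e^{i\tau\rho}q(\rho,y)\,d\rho=\hat h(\tau)F_\tau(y)$. Thus $f$ is even and has total mass one.

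For $\theta=\theta(x)$ we have $|U_\theta|=e^\rho D(x,y)/\|\boldsymbol\gamma(x)\|$. Therefore, for $|\tau|\le\tau_0$,

$$E\{\operatorname{sgn}(U_\theta U_{\sigma(\theta)})|U_\theta|^{i\tau}\}=-\frac{\hat h(\tau)}{2\pi}\,\|\boldsymbol\gamma(x)\|^{-i\tau}A_{i\tau}F_\tau(x)=0.$$

For $|\tau|>\tau_0$ the expectation vanishes because $\int e^{i\tau\rho}q\,d\rho=0$. Lemma 1 gives (3). □

**Proof of Theorem 2.** By Lemmas 4 and 5, $I+K_\tau$ is invertible for $|\tau|\le\tau_0$, for some $\tau_0>0$. Consider the probability density

$$h_1(\rho)=\frac1{2\pi}\left\{\frac{\sin^2\rho}{\rho^2}+\frac{\cos^2\rho}{(\rho+\pi/2)^2}\right\},\qquad\hat h_1(\tau)=\frac{1+e^{-i\pi\tau/2}}2\left(1-\frac{|\tau|}2\right)_+.$$

It is bounded above and below by positive multiples of $(1+\rho^2)^{-1}$. The second distributional derivative of $\hat h_1$ is a finite measure. For any continuous, compactly supported $\chi$ whose second derivative is a finite measure,

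$$\left|\int e^{-iv\rho}\chi(v)\,dv\right|\le\frac{\|\chi\|_{L^1}+\|\chi''\|_{\mathrm{TV}}}{1+\rho^2}.\tag{15}$$

Take $h=h_\varepsilon$ in (7), where $h_\varepsilon(\rho)=\varepsilon h_1(\varepsilon\rho)$ and $2\varepsilon\le\tau_0$. Then

$$q(\rho,x)-h_\varepsilon(\rho)F_0(x)=\frac\varepsilon{2\pi}\int e^{-iv\varepsilon\rho}\,\hat h_1(v)\{F_{\varepsilon v}(x)-F_0(x)\}\,dv.$$

The expression in braces and its first two $v$-derivatives are $O(\varepsilon)$, uniformly in $x$ and $|v|\le2$. So (15) gives

$$|q(\rho,x)-h_\varepsilon(\rho)F_0(x)|\le C\varepsilon\,h_\varepsilon(\rho).$$

Since $\min F_0>0$, for small $\varepsilon$ the function $q$ lies between two positive multiples of $(1+\rho^2)^{-1}$. Lemma 6 gives (3), and (7) gives the stated bounds on $f$. The last assertion follows from Theorem 1. □

**Proof of Theorem 3.** After a linear map we may take the given density to be spherical. We approximate the density of $\log R$ in $L^1$, first by a compactly supported density $g$, and then by $h=g*h_\varepsilon$ with $\varepsilon$ large. It therefore suffices to approximate the spherical density

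$$f_*(\mathbf z)=\frac{h(\log\|\mathbf z\|)}{2\pi\|\mathbf z\|^2}.$$

Here $h(\rho)\ge C^{-1}(1+\rho^2)^{-1}$. Also, $\hat h$ is supported in $[-2\varepsilon,2\varepsilon]$, and $\hat h''$ is a finite measure.

For $\sigma_0(\theta)=\theta+\pi/2$ we have $c=1/2$, $\boldsymbol\gamma(x)=\mathbf e(x/2)$ and $A_se_k=4i\lambda_k(s)e_k$. By Lemmas 2(a), 4(c) and 5, $I+K_\tau$ is then invertible for every real $\tau$, and $F_\tau\equiv1$.

The conjugacies $\sigma_\eta$ in (4) converge to $\sigma_0$ in $C^\infty$ as $\eta\to0$. By Lemma 4(d), for small $\eta$ the corresponding functions $F_\tau^\eta$ exist on $[-2\varepsilon,2\varepsilon]$. Moreover, $F^\eta_\tau-1$ and its first two $\tau$-derivatives tend to zero uniformly. By (15),

$$\sup_{\rho,x}\left|\frac{q_\eta(\rho,x)}{h(\rho)}-1\right|\to0.$$

For small $\eta$, Lemma 6 now gives a density $f_\eta\in\mathcal D$ with conjugacy $\sigma_\eta$. It is not elliptical, by Theorem 1. Since $c_\eta\to1/2$ and $\boldsymbol\gamma_\eta\to\mathbf e(\cdot/2)$, we have $f_\eta\to f_*$ pointwise away from the origin. Scheffé's lemma gives convergence in total variation. □

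**Proof of Theorem 4.** Constants below depend only on $f_0$.

*Step 1.* We first apply Tyler's standardization [14]. Identify $\mathbb R^2$ with $\mathbb C$, and consider the linear maps $z\mapsto z+\beta\bar z$ with $|\beta|\le1/2$. Such a map sends $w=e^{2i\phi}$ to $(w+\beta)/(1+\bar\beta w)$. Under $f_0$ this has mean $\beta$.

Under $f$ the mean is therefore $\beta+r(\beta)$, where $r$ is continuous and $|r|\le\|f-f_0\|_{L^1}\le C\eta$. By Brouwer's theorem, the mean vanishes for some $|\beta|\le C\eta$.

Apply this map to $\mathbf X$. Because $f_0+\|\mathbf z\|\,\|\nabla f_0\|\le C(1+\|\mathbf z\|)^{-5/2}$, the hypothesis still holds with $\eta$ replaced by $C\eta$. We may thus assume that $E\,e^{\pm2i\phi}=0$.

*Step 2.* For each integer $k$ we choose $s_k$ such that the coefficient of $e^{2ik\theta}$ in $B_{s_k}G_{s_k}$ is zero. For even $k$, take $s_k=0$, since $\lambda_k(0)=0$. For $k=\pm1$, take $s_k=0$ and use Step 1. For odd $|k|\ge3$, take a zero of $\lambda_{|k|}$ with $0<\operatorname{Re}s_k<1/2$, which exists by Lemma 2(b).

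These zeros can be chosen to tend to $0$. Indeed, (11) for $\sigma_0$ shows that

$$2k\lambda_k\{z/\log(2k)\}\to e^{-z}+1$$

locally uniformly as $k\to\infty$ through odd values. Hurwitz's theorem gives zeros tending to $0$, and their real parts are positive by Lemma 2(a).

Consequently there are $r_0>0$ and a compact set $\Omega\subset\{|\operatorname{Re}s|<1/2\}$ that contains the disc of radius $r_0$ about every $s_k$. Neither depends on $f$.

*Step 3.* For $f_0$, the function $G_s$ is a constant $g(s)$. It is proportional to $2^{s/2}\Gamma(1+s/2)$ in the normal case, and to $\nu^{s/2}\Gamma(1+s/2)\Gamma\{(\nu-s)/2\}$ in the $t_\nu$ case. So $g$ has no zero on $\Omega$. For $f$, the hypothesis gives

$$|G_s(\phi)-g(s)|\le C\eta\qquad(s\in\Omega).$$

Equation (8) at $s=0$ then gives $|\delta(\theta)|\le C\eta$. Define

$$\Delta_s(\theta)=\frac1{g(s)}\int_0^{\delta(\theta)}\cos^sv\;G_s(\theta+\pi/2+v)\,dv-\delta(\theta).$$

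This function is analytic in $s$ near $\Omega$, and $|\Delta_s(\theta)|\le C\eta|\delta(\theta)|$ on $\Omega$.

Let a hat denote the coefficient of $e^{2ik\theta}$. By (8) and Step 2, $\hat\delta(k)=-\hat\Delta_{s_k}(k)$ for every $k$. The mean value inequality on the discs about the $s_k$ and Parseval's identity give

$$\sum_k|\hat\delta(k)|^2\le\frac1{\pi r_0^2}\int_\Omega\sum_k|\hat\Delta_s(k)|^2\,d\mathrm{area}(s)\le C\eta^2\sum_k|\hat\delta(k)|^2.$$

For small $\eta$ this forces $\delta\equiv0$. Theorem 1 completes the proof. □

## References

[1] L. Baringhaus, R. Grübel, The quarter median, arXiv:2206.11763 (2022).

[2] L.P. Barnes, A. Dytso, J. Liu, H.V. Poor, $L^1$ estimation: on the optimality of linear estimators, arXiv:2309.09129 (2023).

[3] M. Bialy, G. Bor, S. Tabachnikov, Self-Bäcklund curves in centroaffine geometry and Lamé's equation, Comm. Amer. Math. Soc. 2 (2022) 232–282.

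[4] E. Christou, Robust dimension reduction using sliced inverse median regression, Statist. Papers 61 (2020) 1799–1818.

[5] R.D. Cook, Regression Graphics, Wiley, New York, 1998.

[6] A.M. Cormack, Representation of a function by its line integrals, with some radiological applications, J. Appl. Phys. 34 (1963) 2722–2727.

[7] Y. Dong, Z. Yu, L. Zhu, Robust inverse regression for dimension reduction, J. Multivariate Anal. 134 (2015) 71–81.

[8] M.L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20 (1986) 272–276.

[9] C.D. Hardin, On the linearity of regression, Z. Wahrsch. Verw. Gebiete 61 (1982) 293–302.

[10] M. Kanter, Linear sample spaces and stable processes, J. Funct. Anal. 9 (1972) 441–459.

[11] K.-C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

[12] H. Martini, L. Montejano, D. Oliveros, Bodies of Constant Width, Birkhäuser, Cham, 2019.

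[13] H. Martini, K.J. Swanepoel, Antinorms and Radon curves, Aequationes Math. 72 (2006) 110–138.

[14] D.E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist. 15 (1987) 234–251.
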